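\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\bbN}{\mathbb N}
\newcommand{\calN}{\mathcal N}
\newcommand{\calG}{\mathcal G}
\newcommand{\calH}{\mathcal H}
\newcommand{\src}{\mathsf{src}}
\newcommand{\tgt}{\mathsf{tgt}}
\newcommand{\wgt}{\mathsf{wgt}}
\newcommand{\guard}{\mathsf{guard}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\load}{\mathsf{load}}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\PoS}{\mathrm{PoS}}
\newcommand{\first}{\mathsf{start}}
\newcommand{\final}{\mathsf{end}}
\newcommand{\seat}{\mathsf{seat}}
\newcommand{\door}{\mathsf{door}}
\newcommand{\chk}{\mathsf{chk}}
\newcommand{\len}{\mathsf{len}}
\newcommand{\code}{\mathsf{code}}
\newcommand{\size}{\mathsf{size}}
\newcommand{\ask}{\mathsf{ask}}
\newcommand{\ans}{\mathsf{ans}}
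\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\EXPTIME}{\textsf{EXPTIME}}
\newcommand{\NEXPTIME}{\textsf{NEXPTIME}}
\newcommand{\coNEXPTIME}{\textsf{coNEXPTIME}}
\newcommand{\EXPSPACE}{\textsf{EXPSPACE}}

\title{Tight Complexity Bounds for Non-Blind Strategies
in Timed Network Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Bounds for Timed Network Congestion Games}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a timed network congestion game, players travel through a graph whose
edges open and close in discrete time, and they pay for each time unit
according to the number of players in their current vertex. For strategies
that may react to the moves of the other players, [Goeminne \emph{et~al.},
FORMATS'22] gave exponential-space algorithms for the social optimum, for
Nash equilibria with constraints on the costs, and for the prices of anarchy
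and stability. They also gave a polynomial-space algorithm for the social
optimum of symmetric games.

We determine the exact complexity of the corresponding decision problems for
piecewise-affine weight functions, with dates and weights written in binary.
The social-optimum problem is \PSPACE-complete, whether or not the game is
symmetric. If the number of players is written in binary, then constrained
existence of an equilibrium and bounding the price of stability from above
are \NEXPTIME-complete, and bounding the price of anarchy from above is
\coNEXPTIME-complete. If the players are listed one by one, these three
problems are \EXPTIME-complete. Their lower bounds hold already for
symmetric games with affine weights.
\end{abstract}

\section{Introduction}

\paragraph{Network congestion games} describe selfish
routing~\cite{Ros73}. Every player has to reach a target from a source, and
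the resources along the way become more expensive as more players share
them. The stable outcomes are the \emph{Nash equilibria}, in which nobody
gains by changing strategy alone. Their total cost is usually compared with
the \emph{social optimum}, the least total cost that cooperating players can
achieve. The ratio is called the \emph{price of anarchy}~\cite{KP09} for the
worst equilibrium, and the \emph{price of stability}~\cite{ADK04} for the
best one.

\paragraph{Timed network games.}
Two players only hinder each other if they need a resource at the same
moment. Models that account for this were proposed by Hoefer
\emph{et~al.}~\cite{HMRT11} and by Avni, Guha and
Kupferman~\cite{AGK17,AGK18}. In the \emph{timed network games}
of~\cite{AGK17}, edges are crossed instantaneously during prescribed time
windows, and players are charged for the time they spend in vertices.

\paragraph{Non-blind strategies.}
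When a game unfolds over time, players can watch each other and retaliate.
Bertrand, Markey, Sadhukhan and Sankur~\cite{BMSS20} studied such
\emph{non-blind} strategies in networks without time windows. They showed
that the social-optimum problem is \textsf{NP}-hard and in \PSPACE, and that
the existence of an equilibrium of bounded cost is in \EXPSPACE. Goeminne,
Markey and Sankur~\cite{GMS22} treated timed network games in discrete time.
Their main theorem places the social-optimum problem in \PSPACE{} for
symmetric games (all players have the same source and target) and in
\EXPSPACE{} in general. It also places constrained existence of equilibria
and the two price problems in \EXPSPACE. That paper gives no lower bounds,
and we are not aware of any later improvement of its upper bounds.

\paragraph{Our contributions.}
We lower each of the \EXPSPACE{} bounds of~\cite{GMS22}, and we prove
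matching lower bounds for all these problems. Weight functions are piecewise
affine, and dates and weights are written in binary. Each problem in the
following table is complete for the class shown, both for symmetric and for
arbitrary games.
\begin{center}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|c|c|c}
 & upper bound & number of players & players\\
 & in~\cite{GMS22} & in binary & listed\\ \hline
social optimum $\le x$ & \EXPSPACE & \PSPACE & \PSPACE\\
 & (sym.: \PSPACE) & &\\
constrained equilibrium & \EXPSPACE & \NEXPTIME & \EXPTIME\\
price of stability $\le x$ & \EXPSPACE & \NEXPTIME & \EXPTIME\\
price of anarchy $\le x$ & \EXPSPACE & \coNEXPTIME & \EXPTIME
\end{tabular}
\end{center}
The lower bounds in the last three rows only need affine weights. The one in
the first row uses step functions, and we do not settle the social-optimum
problem for affine weights.

The upper bounds are short refinements of the arguments of~\cite{GMS22}.
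Most of the work lies in the lower bounds, and chiefly in
\NEXPTIME-hardness. The difficulty is that players cannot block one another,
that all of them see the same edges and weights, and that the loads of the
vertices carry only polynomially many bits. We proceed in two steps. First,
we give two populations of players different budgets, and a quadratic
identity then forces every vertex to hold an exact number of players of a
single population. This turns a network with affine weights into a machine
with polynomial memory. Second, the costs already paid by exponentially many
players serve as an exponential memory for this machine.

\paragraph{Related works.}
For timed network games with resettable clocks, the social-optimum problem
is \PSPACE-complete with two or more clocks and \textsf{NP}-hard with
one~\cite{AGK18}. Our games only refer to global time, so hardness has to
come from the interaction of the players. Equilibria of explicitly given
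concurrent games with costs are studied in~\cite{KLST12,AAB18}, and those of
routing games with queues in~\cite{Ism17}.

Our reductions borrow several known devices. Packing linear equations into
the digits of one number goes back to Karp~\cite{Kar72}. Pairing items by
means of exact budgets is the idea behind numerical matching
problems~\cite{GJ79}, and testing consistency by comparing two multisets of
records is familiar from memory checking~\cite{BEGKN94}. Our
\EXPTIME-hardness proof adapts the variable and clause gadgets of pursuit
games~\cite{GR95,Kin15}. Our \PSPACE-hardness proof starts from the usual
simulation of programs by safe Petri nets~\cite{CEP95}.

\section{Preliminaries}\label{sec-prelim}

\subsection{Timed network congestion games}

We use the model of~\cite{GMS22}.

\paragraph{Timed network games.}
A \emph{timed network} consists of a finite directed graph $(V,E)$, a
non-decreasing \emph{weight} $\wgt_v\colon\bbN_{>0}\to\bbN_{>0}$ for each
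vertex~$v$, and a \emph{guard} $\guard(e)\subseteq\bbN$ for each edge~$e$.
A guard is a finite union of intervals, and $e$ is \emph{available} at the
dates in $\guard(e)$. We write $[d]$ for the guard~$\{d\}$. A
\emph{route} is a sequence of vertices $(v_t)_t$, indexed by consecutive
dates, in which either $v_{t+1}=v_t$ or $(v_t,v_{t+1})$ is an edge available
at date $t+1$.

A \emph{timed network game} (TNG) $\calN$ adds $n$ players, with a source
$\src_i$ and a target $\tgt_i$ for Player~$i$. It is \emph{symmetric} if
these do not depend on~$i$. As in~\cite{GMS22}, we assume that each player
has a route from their source at date~$0$ to their target, and that each
vertex has outgoing edges available at arbitrarily late dates.

\paragraph{Plays and costs.}
A TNG is played as a concurrent game~$\calG$. A state $(c,d)$ gives the
vertex $c(i)$ of each player and the date~$d$. Initially $c(i)=\src_i$ and
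$d=0$. In a round, each Player~$i$ proposes an action $(v_i,d_i)$ such that
$d_i>d$ and $(c(i),v_i)$ is an edge available at date~$d_i$. The date becomes
$d'=\min_i d_i$. The players with $d_i=d'$ move to the vertices they
proposed, and the others stay where they are. A \emph{play} is an infinite
sequence of rounds, and a \emph{history} is a finite one.

The \emph{position} $\pos_i(t)$ of Player~$i$ at date~$t$ in a play is
$c(i)$, where $(c,d)$ is the last state with $d\le t$. The positions of a
player form a route. Let $\load_t(v)$ be the number of players whose position
at date~$t$ is~$v$. If Player~$i$ first visits $\tgt_i$ at date~$t_i$, then
\[
 \cost_i=\sum_{0\le t<t_i}\wgt_{\pos_i(t)}\bigl(\load_t(\pos_i(t))\bigr).
\]
If there is no such date, then $\cost_i=+\infty$. Players who have visited
their targets still count in the loads. The \emph{social welfare} of the play
is $\SW=\sum_i\cost_i$.

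Let $M$ be the largest finite constant in the guards, and let
\[
 K=(M+|V|)\cdot\max_{v\in V}\wgt_v(n).
\]
The same edges are available at all dates after~$M$. So if a vertex can be
reached from~$v$ at a date $t\le M$, then a fastest route reaches it by date
$M+|V|$. A player who arrives by that date pays at most~$K$, whatever the
others do.

\paragraph{Strategies, social optima and Nash equilibria.}
A \emph{strategy} maps each history to an allowed action. A \emph{profile}
consists of one strategy per player, and determines a play, its
\emph{outcome}. A profile is a \emph{Nash equilibrium} (NE) if no player can
lower their cost by changing only their own strategy. Every TNG has an
NE~\cite{GMS22}, and each player pays at most~$K$ in it. The \emph{social
optimum} $\SO(\calN)\le nK$ is the least social welfare of a play. When it is
positive, $\PoA(\calN)$ and $\PoS(\calN)$ are the largest and the smallest
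social welfare of an NE, divided by $\SO(\calN)$.

\paragraph{Standard games.}
Our reductions produce TNGs that we call \emph{standard}. In such a game,
every vertex has a self-loop with guard~$\bbN$. All players have the same
target~$\tgt$, which is not a source and has no outgoing edge other than its
self-loop. From now on we leave self-loops out of all descriptions. Unless
stated otherwise, weights are constantly~$1$ and guards are~$\bbN$.

In a standard game, any route can be followed by a \emph{stepwise} strategy,
that is, one that always proposes the next date. We will use two consequences
of the rules.
\begin{enumerate}
\item[(O1)] The position of a player at date~$1$ depends only on their own
 strategy.
\item[(O2)] If some player is stepwise, then there is one round per date, and
 the next position of any other player is determined by their strategy and by
 the history. Hence, against fixed strategies, a stepwise player may choose
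 their next position as a function of the next positions of the others.
\end{enumerate}

\subsection{Studied problems}

All constants in guards, weights and thresholds are written in binary. As
in~\cite{BMSS20}, weights are piecewise affine, and are given by their
breakpoints and coefficients. (Our upper bounds only require that they can be
evaluated in polynomial time.) A weight is \emph{affine} if it has the form
$x\mapsto ax+b$ with $a,b\in\bbN$.

Two encodings of the players are discussed in~\cite{GMS22}. The
\emph{succinct} one, which is the default there, gives in binary the number
of players for each source--target pair. Players with the same pair are
numbered consecutively. The \emph{explicit} one lists the players, which for
a symmetric game means writing~$n$ in unary. In a linear constraint on the
costs, a range of players with a common coefficient may be given by its
endpoints. Thus the constraint $\SW\le x$ has polynomial size in both
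encodings.

\begin{problem}[Constrained social welfare]\label{pb-sw}
Given $\calN$ and $x\in\bbN$, decide whether $\SO(\calN)\le x$.
\end{problem}

\begin{problem}[Constrained existence of an NE]\label{pb-ne}
Given $\calN$ and finitely many linear constraints, decide whether the vector
$(\cost_i)_i$ of some NE satisfies them all.
\end{problem}

\begin{problem}[Constrained price of anarchy, resp.\ stability]\label{pb-price}
Given $\calN$ and $x\in\mathbb Q$, decide whether $\PoA(\calN)\le x$, resp.\
$\PoS(\calN)\le x$.
\end{problem}

\begin{theorem}\label{thm-main}
For TNGs with piecewise-affine weights, the following hold.
\begin{enumerate}
\item The constrained-social-welfare problem is \PSPACE-complete under both
 encodings.
\item Under the succinct encoding, constrained existence of an NE and
 constrained price of stability are \NEXPTIME-complete, and constrained price
 of anarchy is \coNEXPTIME-complete.
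\item Under the explicit encoding, these three problems are
 \EXPTIME-complete.
\end{enumerate}
All lower bounds hold for symmetric games. Those of items~2 and~3 hold for
symmetric games with affine weights and, in the case of
Problem~\ref{pb-ne}, with a single constraint of the form $\SW\le x$.
\end{theorem}

\section{Complexity of constrained Nash equilibria}\label{sec-ne}

We start with the upper bounds for Problem~\ref{pb-ne}. We then introduce an
auxiliary problem that reduces to Problems~\ref{pb-ne} and~\ref{pb-price},
and we prove it hard under each encoding. The longer proofs are in
Appendix~\ref{app-ne}.

\subsection{Upper bounds}

Let $\calG^F$ be the finite game of~\cite{GMS22}, obtained by stopping
$\calG$ at date $K+1$. Only dates up to $K+1$ can be proposed in it, and a
transition to date $K+1$ moves nobody and costs nothing. From date~$K$ on,
each player has a single dummy action, which leads to date $K+1$. For a
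state~$s$ of $\calG^F$, let
$\Val_i(s)=\sup_{\sigma_{-i}}\inf_{\sigma_i}\cost_i$, where the strategies
and the cost are taken from~$s$. We use the following results.

\begin{theorem}[{\cite[Sections 3.1 and 3.3]{GMS22}}]\label{thm-gms}
The NEs of $\calG$ and of $\calG^F$ have the same cost vectors. A play of
$\calG^F$ from the initial state, with states $s_k$ and action vectors
$\vec a_k$, is the outcome of an NE if and only if the following holds. For
every~$k$, every Player~$i$ who is at their target in none of
$s_0,\dots,s_k$, and every action~$b$ allowed to Player~$i$ in~$s_k$,
\begin{equation}\label{eq-ne}
 \cost_i(\text{suffix from }s_k)\ \le\ \cost_i(s_k\to s')+\Val_i(s'),
\end{equation}
where $s'$ is the state reached when $b$ replaces the action of Player~$i$ in
$\vec a_k$. Each value $\Val_i(s)$ is computable in exponential time, also
under the succinct encoding.
\end{theorem}

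\begin{proposition}\label{prop-upper}
Problem~\ref{pb-ne} is in \NEXPTIME{} under the succinct encoding, and in
\EXPTIME{} under the explicit one.
\end{proposition}

\begin{proof}
For the first claim, it suffices to bound the running time of the
guess-and-check algorithm of~\cite{GMS22}. Guess a history of $\calG^F$ with
at most $K+1$ rounds in which all players visit their targets. It has
exponential size. There are exponentially many
inequalities~\eqref{eq-ne} to check along it, and each of them takes
exponential time. So do the linear constraints.

Under the explicit encoding, $\calG^F$ has exponential size. Enumerate the
exponentially many vectors $\vec x\in\{0,\dots,K\}^n$ that satisfy the
constraints. For each of them, consider the graph of triples
$(s,I,\vec y)$, where $s$ is a state, $I$ is the set of players who have
visited their targets, and $\vec y\le\vec x$ records the costs paid so far.
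Its edges are the transitions of $\calG^F$ that satisfy~\eqref{eq-ne}, with
left-hand side $x_i-y_i$, for all $i\notin I$ and all~$b$. By
Theorem~\ref{thm-gms}, $\vec x$ is the cost vector of an NE exactly when a
triple $(s,\{1,\dots,n\},\vec x)$ is reachable from the initial triple. This
is a reachability question in a graph of exponential size. \qed
\end{proof}

\subsection{Forked games}

The first lemma allows us to use several sources in our reductions.

\begin{lemma}\label{lem-sym}
From a standard game $\calN$, one can compute in polynomial time a symmetric
game $\calN'$ with the same number of players, and an integer $C\ge0$, such
that $\SO(\calN')=\SO(\calN)+C$, and $\calN$ has an NE of social welfare~$w$
if and only if $\calN'$ has one of social welfare $w+C$. Every weight
of~$\calN'$ is affine or is a weight of~$\calN$.
\end{lemma}

\begin{definition}
A \emph{forked game} is a standard game with affine weights, together with
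one or more \emph{forks} $(s_j,g_j,b_j)$. These are disjoint triples of
non-target vertices of weight~$1$ such that:
\begin{itemize}
\item $s_j$ is the source of $n_j\ge2$ players, the \emph{choosers}; $b_j$ is
 the source of exactly one player, the \emph{observer}; $g_j$ is not a source;
\item no edge enters~$s_j$; there are edges $(s_j,g_j)$ and $(s_j,b_j)$ with
 guard~$[1]$, and no other edge leaves~$s_j$ or enters $g_j$ or~$b_j$;
\item all edges leaving $g_j$ or~$b_j$ have guard~$[2]$, and the target can be
 reached from each of these two vertices at date~$1$.
\end{itemize}
A profile is \emph{loyal} if, for every~$j$, all choosers of fork~$j$ are
in~$g_j$ at date~$1$.
\end{definition}

We can put large weights on $g_j$ and~$b_j$ that leave a single deviating
chooser indifferent, but make loyalty visible in the social welfare. One
choice of weights makes the loyal NEs better than all other NEs, and another
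makes them worse. This gives the next lemma.

\begin{lemma}\label{lem-fork}
From a forked game $\calN$, one can compute in polynomial time symmetric
games $\calN^S$ and $\calN^A$, with affine weights and as many players
as~$\calN$, and thresholds $x$, $x^S$, $x^A$, such that the following are
equivalent:
\begin{enumerate}
\item $\calN$ has a loyal NE;
\item $\calN^S$ has an NE with $\SW\le x$;
\item $\PoS(\calN^S)\le x^S$;
\item $\PoA(\calN^A)>x^A$.
\end{enumerate}
\end{lemma}

\subsection{Lower bound for the succinct encoding}\label{sec-nexp}

\begin{theorem}\label{thm-nexp}
Under the succinct encoding, it is \NEXPTIME-hard to decide whether a forked
game has a loyal NE.
\end{theorem}

We reduce from the following \NEXPTIME-complete
problem~\cite[Chapter~20]{Pap94}. The input is a finite set $\Theta$ of
tiles, two relations $\mathsf{Hor},\mathsf{Ver}\subseteq\Theta^2$, a
tile~$\theta_0$, and an integer $m\ge2$ in binary. The question is whether
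the $m\times m$ grid has a \emph{tiling}. This is an assignment of tiles to
cells with $\theta_0$ in the lower left corner, such that the tiles of a cell
and of its right (resp.\ upper) neighbour form a pair in $\mathsf{Hor}$
(resp.\ $\mathsf{Ver}$).

\paragraph{From tilings to schedules.}
Let $N=m^2$. Starting from the lower left corner, list the cells row by row
as $c_1,\dots,c_N$, and then again column by column as
$c_{N+1},\dots,c_{2N}$. Rows are read rightwards and columns upwards. Any two
neighbouring cells are consecutive somewhere in this list. Let $U=N|\Theta|$,
and let $\code$ number the pairs (cell, tile) lexicographically from $0$ to
$U-1$. Put
\[
 L=32U,\qquad D=L+2,\qquad T=ND,
\]
\[
 \len(\ell,\theta)=
 \begin{cases}
 12U+4\,\code(c_\ell,\theta)&\text{if }1\le\ell\le N,\\
 20U-4\,\code(c_\ell,\theta)&\text{if }N<\ell\le2N.
 \end{cases}
\]

We define an undirected graph $\calH$ of exponential size. Some of its nodes
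are \emph{junctions}, and each junction has a \emph{level} and a
\emph{height}. The junctions are $\first$ (level~$0$, height~$0$), $\final$
(level~$2N$, height~$NL$), and the triples $(\ell,\theta,h)$ with
$1\le\ell<2N$, $\theta\in\Theta$ and $0\le h\le NL$ (level~$\ell$,
height~$h$). Only $\theta_0$ is \emph{admissible} after $\first$. A tile
$\theta$ is admissible after $(\ell-1,\theta',h)$ unless $c_\ell$ is the
right neighbour of $c_{\ell-1}$ and $(\theta',\theta)\notin\mathsf{Hor}$, or
$c_\ell$ is its upper neighbour and $(\theta',\theta)\notin\mathsf{Ver}$.

Let $u$ be a junction of level $\ell-1$ and height~$h$, let $\theta$ be
admissible after~$u$, and let $h'=h+\len(\ell,\theta)$. If $\ell<2N$ and
$h'\le NL$, we join $u$ to $(\ell,\theta,h')$. If $\ell=2N$ and $h'=NL$, we
join $u$ to $\final$. In both cases we use a new path with $\len(\ell,\theta)$
edges, called a \emph{corridor} with label $(\ell,\theta)$. This completes
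the definition of~$\calH$.

A \emph{schedule} is a sequence $(x_t,\pi_t)_{0\le t<T}$ of nodes $x_t$
of~$\calH$ and numbers $\pi_t\in\{1,\dots,N\}$ such that:
\begin{enumerate}
\item[(S1)] $x_0=\first$, $x_{T-1}=\final$, and $x_t$, $x_{t+1}$ are always
 equal or adjacent;
\item[(S2)] if $\pi_t\ne\pi_{t+1}$, then $x_t$ and $x_{t+1}$ are junctions;
\item[(S3)] each number occurs at most $D$ times in $(\pi_t)_t$.
\end{enumerate}
A schedule is \emph{regular} if it is a concatenation of \emph{blocks} of the
following form. Each block lists the nodes of one corridor, from one end to
the other and without repetition, with a constant value of~$\pi$. The next
block starts at the junction where this one ends, with a different value
of~$\pi$.

Condition (S3) is tight enough to force the two passes over the grid to give
the same tile to each cell:

\begin{lemma}\label{lem-schedule}
If there is a tiling, then there is a regular schedule. If there is a
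schedule, then there is a tiling.
\end{lemma}

\paragraph{From nodes to subset sums.}
We first give coordinates to the nodes of~$\calH$.

\begin{lemma}\label{lem-embed}
For some $q$ polynomial in the input size, there is an injection
$\varepsilon$ from the nodes of $\calH$ to $\{0,1,2\}^q$ such that
$\|\varepsilon(x)-\varepsilon(y)\|_\infty\le1$ if and only if $x$ and~$y$ are
equal or adjacent. In polynomial time, one can compute $\varepsilon(\first)$
and $\varepsilon(\final)$, and decide whether a vector is the image of a
node, and whether it is the image of a junction.
\end{lemma}

Take Boolean variables $\xi_{(j,i)}$ for $1\le j\le q$ and $i\in\{0,1,2\}$,
and a variable $\xi_\door$. By Lemma~\ref{lem-embed}, we can build in
polynomial time a circuit that accepts these variables exactly when there is
a node~$x$ with
\[
 \xi_{(j,i)}=1\iff\varepsilon(x)_j=i\quad\text{(for all $j,i$)},\qquad
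 \xi_\door=1\iff x\text{ is a junction}.
\]
We take it to consist of $\gamma$ binary NAND gates. Add an output variable
and a slack variable for each gate, and three more variables $\xi_\seat$,
$\xi_{h_A}$ and $\xi_{h_B}$. Let $W$ be the index set of all these variables.
We call $h_A$ and $h_B$ the \emph{hubs}. Let $R$ be the least integer with
$6^R\ge N+6^{\gamma+2}$. Consider the following equations, each of which has
its own \emph{rank}:
\begin{center}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{l|ll}
rank & equation\\ \hline
$0$ & $\xi_\seat=1$\\
$1,\dots,\gamma$ & $\xi_a+\xi_b+2\xi_c+\xi_d=3$ & (one for each gate)\\
$\gamma+1$ & $\xi_{\mathrm{out}}=1$\\
$R$ & $\xi_{h_A}=1$\\
$R+1$ & $\xi_{h_B}=0$\\
$R+1+j$ & $\xi_{(j,0)}+\xi_{(j,1)}+\xi_{(j,2)}=1$ & $(1\le j\le q)$
\end{tabular}
\end{center}
Here $a,b$ are the inputs of the gate, $c$ is its output, $d$ is its slack,
and $\mathrm{out}$ is the output of the circuit. For given $\xi_a$ and
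$\xi_b$, a gate equation has exactly one Boolean solution, and in it $\xi_c$
is the NAND of $\xi_a$ and~$\xi_b$. Hence the Boolean solutions of the system
are in bijection with the nodes of~$\calH$. We write $\xi^x$ for the solution
that corresponds to~$x$.

Multiply the equation of rank~$r$ by~$6^r$ and add up. The result is one
equation
\begin{equation}\label{eq-sum}
 \sum_{v\in W}k_v\,\xi_v=n_A ,
\end{equation}
which defines the integers $k_v$ and~$n_A$. On Boolean vectors, both sides of
every original equation lie in $\{0,\dots,5\}$. By uniqueness of expansions
in base~$6$, the Boolean solutions of~\eqref{eq-sum} are therefore exactly
the vectors~$\xi^x$. Put $n_B=2(\sum_{v\in W}k_v-n_A)$. We have $k_\seat=1$,
and all other $k_v$ are positive multiples of~$6$. Thus $n_A\equiv1\pmod 6$,
whereas $n_B/2$ is a positive multiple of~$6$.

\paragraph{The game.}
There are three forks, with $n_1=N$, $n_2=n_A-N$ and $n_3=n_B$ choosers. The
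choosers of the first fork are the \emph{passengers}, and those of the second
are the \emph{crew}. Together they are the \emph{$A$-players}. The choosers of
the third fork are the \emph{$B$-players}. Besides the choosers and the three
observers, there is one more player, the \emph{warden}, with source~$w$.

The remaining vertices are the elements of~$W$ and $z_A$, $z_B$, $\chk$,
$o_1$, $o_2$, $o_3$, $\tgt$. Let $k_{z_A}=n_A$ and $k_{z_B}=n_B/2$, and let
$\Gamma=(4T+1)\prod_{v\in W\cup\{z_A,z_B\}}k_v$. The \emph{budgets} of the
three forks are
\[
 \beta_1=\Gamma(T+1)+D,\qquad \beta_2=\Gamma(T+1),\qquad
 \beta_3=2\Gamma(T+1).
\]
The largest of them is $\beta_3$. With $n'=n_A+n_B$, the weights are
\begin{align*}
 \wgt_v(x)&=(\Gamma/k_v)\,x\quad
   \text{for }v\in(W\setminus\{\seat\})\cup\{z_A,z_B\},
 &\wgt_\chk(x)&=\beta_3\,x,\\
 \wgt_\seat(x)&=\Gamma x+1,
 &\wgt_{o_j}(x)&=\beta_j+\beta_3n'.
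\end{align*}
Inside~$W$, edges go in both directions and are always available. They join
$(j,1)$ to $(j,0)$ and to $(j,2)$, the door to the seat, and each hub to
every vertex of $W\setminus\{\seat,h_A,h_B\}$. Apart from the edges inside
the forks, the other edges are as follows, where $v$ ranges over~$W$:
\begin{center}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{l|l}
guard & edges\\ \hline
$[2]$ & $(g_1,v)$ and $(g_2,v)$ if $\xi^\first_v=1$; \ $(g_3,v)$ if
 $\xi^\first_v=0$; \ $(b_j,o_j)$\\
$[3]$ & $(o_j,\tgt)$\\
$[T+2]$ & $(v,z_A)$ if $\xi^\final_v=1$; \ $(v,z_B)$ if $\xi^\final_v=0$\\
$[T+3]$ & $(z_A,\chk)$, $(z_B,\chk)$, $(w,\chk)$, $(w,\tgt)$\\
$[T+4]$ & $(\chk,\tgt)$
\end{tabular}
\end{center}
This is a forked game, and its succinct encoding is computable in polynomial
time.

A chooser who reaches the target through~$g_j$ is in~$W$ at dates
$2,\dots,T+1$, in $z_A$ or~$z_B$ at date $T+2$, and in $\chk$ at date $T+3$.
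We call what they pay at dates $2,\dots,T+2$ their \emph{inner cost}. A
\emph{feasible routing} gives such a route to every chooser, in such a way
that each chooser of fork~$j$ has inner cost at most~$\beta_j$. The observers
and the warden cannot enter $W\cup\{z_A,z_B\}$, so they have no influence on
inner costs.

The exits $o_j$ enforce the budgets, and the warden deters all other
deviations:

\begin{lemma}\label{lem-budget}
The game has a loyal NE if and only if it has a feasible routing.
\end{lemma}

The next lemma is the central step of the reduction.

\begin{lemma}\label{lem-rigid}
In a feasible routing, every $v\in W$ holds, at each date $2,\dots,T+1$,
either exactly $k_v$ players, all of them $A$-players, or exactly $2k_v$
players, all of them $B$-players. The same is true of $z_A$ and~$z_B$ at date
$T+2$.
\end{lemma}

\begin{proof}
Count the payments of $A$-players with coefficient~$4$ and those of
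$B$-players with coefficient~$1$. The budgets then add up to
\[
 4(n_1\beta_1+n_2\beta_2)+n_3\beta_3=(T+1)\,\Gamma\,(4n_A+2n_B)+4T .
\]
Fix a date in $\{2,\dots,T+2\}$. Let $Y=\{z_A,z_B\}$ if this date is $T+2$,
and $Y=W$ otherwise. In both cases $\sum_{v\in Y}k_v=n_A+n_B/2$. Let $A_v$
and~$B_v$ be the numbers of $A$-players and $B$-players in~$v$. We have the
identity
\[
 (4A_v+B_v)(A_v+B_v)=\Delta_v+4k_v(2A_v+B_v)-4k_v^2,
\]
where $\Delta_v=(2A_v+B_v-2k_v)^2+A_vB_v\in\bbN$. The weighted payment at
this date is therefore at least
\[
 \sum_{v\in Y}\frac{\Gamma}{k_v}(4A_v+B_v)(A_v+B_v)
 =\Gamma\,(4n_A+2n_B)+\sum_{v\in Y}\frac{\Gamma}{k_v}\,\Delta_v .
\]
Sum over the $T+1$ dates and compare with the budgets. Since
$\Gamma/k_v>4T$, every $\Delta_v$ must vanish at every date. This means that
$(A_v,B_v)$ is $(k_v,0)$ or $(0,2k_v)$. \qed
\end{proof}

By~\eqref{eq-sum}, the vertices held by $A$-players describe a node
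of~$\calH$ at each date. The hub $h_A$ is too small to let this node jump.
The seat always holds one $A$-player, who pays one extra unit per date and
can only be replaced through the door. These facts correspond to (S1)--(S3):

\begin{lemma}\label{lem-routing}
If there is a feasible routing, then there is a schedule. If there is a
regular schedule, then there is a feasible routing.
\end{lemma}

Lemmas~\ref{lem-schedule}, \ref{lem-budget} and~\ref{lem-routing} together
prove Theorem~\ref{thm-nexp}.

\subsection{Lower bound for the explicit encoding}\label{sec-exp}

With polynomially many players, hardness comes from deciding whether a
deviation can be punished.

\begin{theorem}\label{thm-exp}
Under the explicit encoding, it is \EXPTIME-hard to decide whether a forked
game has a loyal NE.
\end{theorem}

\paragraph{A game on formulas.}
We are given $x^0\in\{0,1\}^m$ with $m\ge1$, and two CNF formulas
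$\psi_0(x,y,z)$ and $\psi_1(x,y,z)$, where $x$ and~$y$ have $m$ bits. The
game starts in position~$x^0$. In position~$x$, Spoiler picks $u\in\{0,1\}$.
Keeper must answer with $y,z$ such that $\psi_u(x,y,z)$ holds, and $y$
becomes the new position. Keeper wins by answering forever.

Deciding whether Keeper wins is \EXPTIME-hard, because \EXPTIME{} equals
alternating polynomial space~\cite{CKS81}. Indeed, let the positions encode
the configurations of an alternating polynomial-space machine that has binary
branching and always halts. Require $y$ to be the $u$-th successor of~$x$ if
$x$ is universal, any successor if $x$ is existential, and $x$ itself if $x$
is accepting. Allow no answer if $x$ is rejecting. The variables~$z$ serve to
put this condition in CNF. By the usual attractor computation, either Keeper
has a winning strategy, or Spoiler can leave Keeper without an answer in one
of the first $2^m$ rounds.

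\paragraph{The network.}
Let $\Gamma=2^{m+2}$. There is one fork $(s,g,b)$, with two choosers. There
is a vertex~$o$ of constant weight $2\Gamma$. The edges $(g,o)$ and $(b,o)$
have guard~$[2]$, and the edge $(o,\tgt)$ has guard~$[3]$.

Take two blocks $X^0,X^1$ of $m$ variables each, and a block~$Z$ of the same
length as~$z$. Each variable~$\nu$ has a \emph{home}
$\{(\nu,0),(\nu,*),(\nu,1)\}$. Edges with guard $[3,+\infty)$ join $(\nu,*)$
to the two other vertices of the home, in both directions. Each variable also
has one player, its \emph{cop}. The cops of~$X^0$ start in the vertices that
spell~$x^0$, and every other cop starts in its vertex $(\nu,*)$. An edge with
guard~$[3]$ leads from the source of each cop to $\tgt$.

Finally there are two disjoint copies of the following \emph{maze}, attached
to the same homes. A maze has six \emph{control vertices} $\ask_p$ and
$\ans_{p,u}$, for $p,u\in\{0,1\}$, with edges
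$\ask_p\to\ans_{p,u}\to\ask_{1-p}$. It is entered by an edge $(b,\ask_0)$
with guard~$[2]$. Each control vertex~$q$ has a list $\Phi_q$ of sets of home
vertices:
\begin{itemize}
\item every list contains the home of each variable twice;
\item $\Phi_{\ask_p}$ also contains $\{(\nu,0),(\nu,1)\}$ for each
 $\nu\in X^p$;
\item $\Phi_{\ans_{p,u}}$ also contains $\{(\nu,0),(\nu,1)\}$ for every
 variable~$\nu$, and every clause of $\psi_u(X^p,X^{1-p},Z)$, where the
 literals $\nu$ and $\neg\nu$ are read as $(\nu,1)$ and $(\nu,0)$.
\end{itemize}
For each entry $C$ of~$\Phi_q$, the maze has a vertex $e_{q,C}$ and a vertex
$f_{q,C}$, the latter of weight $x\mapsto\Gamma x$. Repeated entries get
separate vertices. There are edges $q\to e_{q,C}\to f_{q,C}\to\tgt$, and an
edge $v\to f_{q,C}$ for each $v\in C$.

This is a forked game with polynomially many players. A player in a maze can
leave it cheaply only if no cop meets them in a vertex $f_{q,C}$. To prevent
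this, the cops have to play for Keeper. The next lemma proves
Theorem~\ref{thm-exp}.

\begin{lemma}\label{lem-cops}
This game has a loyal NE if and only if Keeper has a winning strategy.
\end{lemma}

\section{Complexity of social optimality and of the two prices}\label{sec-so}

\subsection{Constrained social welfare: upper bound}

The algorithms of~\cite{BMSS20,GMS22} for symmetric games count the players
instead of naming them. This also works for asymmetric games, if players are
counted separately for each target.

\begin{proposition}\label{prop-swupper}
Problem~\ref{pb-sw} is in \PSPACE{} under both encodings, and $\SO(\calN)$ is
computable in polynomial space.
\end{proposition}

\begin{proof}
The \emph{class} of Player~$i$ in vertex~$v$ is $(v,\tgt_i)$ if they have not
yet visited their target, in which case they are \emph{active}. Otherwise it
is $(v,\bot)$. We store the number of players in each of the $|V|(|V|+1)$
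classes, the date~$d$, and the total cost so far.

While some player is active, we guess a date $d'>d$. For each class and each
edge that leaves its vertex and is available at~$d'$, we guess how many
players of the class take that edge. No class may supply more players than it
has, and at least one player must move. These guesses describe exactly the
rounds of~$\calG$, since a player who stays can always propose a date later
than~$d'$. The guesses determine the new class sizes. The total cost grows by
$(d'-d)\cdot\wgt_v(\load_d(v))$ for each active player in each vertex~$v$. We
reject if the total exceeds~$x$, and otherwise accept once nobody is active.

Each time unit costs at least~$1$, so we only need dates up to~$x$. The
algorithm thus runs in nondeterministic polynomial space, and Savitch's
theorem applies. Binary search in $\{0,\dots,nK\}$ gives $\SO(\calN)$. \qed
\end{proof}

\subsection{Constrained social welfare: lower bound}

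\begin{proposition}\label{prop-swlower}
Problem~\ref{pb-sw} is \PSPACE-hard for symmetric games under the explicit
encoding, even if each weight is affine or takes at most three values.
\end{proposition}

The proof is in Appendix~\ref{app-so}. A weight with three values can make
exactly two loads of a vertex optimal, namely $1$ and one larger value. In an
optimal play, groups of players then behave like the tokens of a Petri net.

\subsection{Prices of anarchy and stability}

We can now finish the proof of Theorem~\ref{thm-main}. Item~1 follows from
Propositions~\ref{prop-swupper} and~\ref{prop-swlower}, since an explicit
encoding is easily turned into a succinct one.

\paragraph{Upper bounds.}
By Proposition~\ref{prop-swupper}, we can compute
$y=\lfloor x\cdot\SO(\calN)\rfloor$ in deterministic exponential time. Now
$\PoS(\calN)\le x$ holds if and only if some NE has $\SW\le y$, and
$\PoA(\calN)>x$ holds if and only if some NE has $\SW\ge y+1$. So
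Proposition~\ref{prop-upper} gives all upper bounds in items~2 and~3.

\paragraph{Lower bounds.}
Lemma~\ref{lem-fork} preserves the number of players, so it applies under
both encodings. It reduces the existence of a loyal NE to
Problem~\ref{pb-ne}, to constrained price of stability, and to the complement
of constrained price of anarchy, always in symmetric games with affine
weights. Theorem~\ref{thm-nexp} then gives the lower bounds of item~2.
Theorem~\ref{thm-exp} gives those of item~3, because \EXPTIME{} is closed
under complement.

\appendix

\section{Proofs of Section~\ref{sec-ne}}\label{app-ne}

\subsection{Proof of Lemma~\ref{lem-sym}}

Let $u_1,\dots,u_r$ be the distinct sources of~$\calN$, and let $m_j\ge1$ be
the number of players who start in~$u_j$. Let $\Omega=2nK\prod_jm_j$, where
$K$ refers to~$\calN$, and let $C=n(1+\Omega)$. We add a common
source~$\src$. For each~$j$ we add a vertex~$e_j$ of weight
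$x\mapsto(\Omega/m_j)x$, an edge $(\src,e_j)$ with guard~$[1]$, and an edge
$(e_j,u_j)$ with guard~$[2]$. An old edge~$e$ other than a self-loop gets the
guard $\{d+2\mid d\in\guard(e),\ d\ge1\}$. This defines~$\calN'$.

Consider a play in which all costs are finite. Every player is in some~$e_j$
at date~$1$ and in the corresponding $u_j$ at date~$2$. If $x_j$ players
use~$e_j$, the total payment at dates $0$ and~$1$ is
\[
 n+\Omega\sum_j\frac{x_j^2}{m_j}
 =C+\sum_j\frac{\Omega}{m_j}(x_j-m_j)^2 .
\]
Call the play \emph{balanced} if $x_j=m_j$ for all~$j$. In that case the game
from date~$2$ on is $\calN$, up to a renaming of the players and a shift of
the dates. An unbalanced play costs at least $C+2nK>C+\SO(\calN)$. This
proves the claim about social optima.

Take an NE of~$\calN'$. All its costs are finite. If its outcome is
unbalanced, then $x_j>m_j$ and $x_l<m_l$ for some $j$ and~$l$. A player who
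uses~$e_j$ pays at least $1+\Omega+\Omega/m_j>1+\Omega+K$. By~(O1), this
player could use~$e_l$ and then a fastest route, and pay at most
$1+\Omega+K$. So the outcome is balanced. The strategies played after its
first two rounds form an NE of~$\calN$, whose social welfare is smaller
by~$C$.

Conversely, take an NE $\sigma$ of~$\calN$. In $\calN'$, let each player go
to their own source~$u_j$ through~$e_j$. If everybody does so, they continue
with~$\sigma$, and otherwise they play arbitrarily. Each player pays at most
$1+\Omega+K$. A player who deviates in the first two rounds either never
reaches the target, or overloads some~$e_l$ and pays more than $1+\Omega+K$.
Later deviations are not profitable, because $\sigma$ is an NE. \qed

\subsection{Proof of Lemma~\ref{lem-fork}}

Let $K$ refer to~$\calN$, and put $\delta=nK$ and $\Lambda=4\delta$. We
define two versions of~$\calN$ by adding the following \emph{surcharges} to
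the weights, where $x$ is the load:
\begin{center}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{c|cc}
 & in $g_j$ & in $b_j$\\ \hline
version $S$ & $2\Lambda$ & $\Lambda x$\\
version $A$ & $\Lambda x$ & $\Lambda n_j$
\end{tabular}
\end{center}
A finite cost splits into a surcharge and a \emph{base cost}, which is the
cost in~$\calN$. Among the players with finite cost, choosers pay a surcharge
at date~$1$ only, observers pay one at dates $0$ and~$1$ only, and the others
pay none. Note that an observer cannot leave~$b_j$ before date~$2$.

\paragraph{Loyal NEs are preserved.}
Fix a loyal profile and let one player vary their strategy. By~(O1), their
surcharge is the same for all strategies of finite cost. This is clear for
players who are not choosers. A chooser of fork~$j$ pays $2\Lambda$ in
version~$S$ and $\Lambda n_j$ in version~$A$, whether they go to $g_j$ or
to~$b_j$. Hence $\calN$ and its two versions have the same loyal NEs.

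\paragraph{Social welfare.}
Suppose that all costs are finite and that $y_j$ choosers go to~$b_j$. The
surcharges add up to $\Lambda F(\vec y)$, where $F$ is, depending on the
version,
\begin{align*}
 F^S(\vec y)&=\sum_j\bigl(1+2(n_j-y_j)+(y_j+1)^2\bigr)
   =\sum_j\bigl(2n_j+2+y_j^2\bigr),\\
 F^A(\vec y)&=\sum_j\bigl(n_j+(n_j-y_j)^2+(y_j+1)n_j\bigr)
   =\sum_j\bigl(n_j^2+2n_j-y_j(n_j-y_j)\bigr).
\end{align*}
The minimum $F_{\min}$ is attained at $\vec y=0$ in version~$S$, and at
$y_j=\lfloor n_j/2\rfloor$ in version~$A$. In both versions,
$F_{\min}\ge\frac34F(0)$.

Every $\vec y$ can be realised with all base costs at most~$K$, by using
fastest routes. So the social optimum lies in
$[\Lambda F_{\min},\Lambda F_{\min}+\delta]$. In an NE, all costs are finite
and all base costs are at most~$K$. Indeed, a chooser or an observer can keep
their position at date~$1$, and hence their surcharge, and then take a
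fastest route. Any other player can take a fastest route from the start. So
an NE with vector~$\vec y$ has social welfare in
$[\Lambda F(\vec y),\Lambda F(\vec y)+\delta]$.

An NE of version~$S$ that is not loyal has $F^S(\vec y)\ge F^S(0)+1$. In an
NE of version~$A$, we have $y_j<n_j$ for all~$j$. Otherwise a chooser would
pay at least $\Lambda n_j\ge2\Lambda$, and could pay at most $\Lambda+K$ by
going to~$g_j$. So an NE of version~$A$ that is not loyal has
$F^A(\vec y)\le F^A(0)-1$.

\paragraph{Thresholds.}
Apply Lemma~\ref{lem-sym} to the two versions to obtain $\calN^S$
and~$\calN^A$. For each of them, with its own $C$ and~$F$, put
$P=C+\Lambda F_{\min}$ and $Q=C+\Lambda F(0)$. The social optimum lies in
$[P,P+\delta]$, and we have $P\ge4\delta$ and $Q\le\frac43P$.

For $\calN^S$ we have $Q=P$, and we set $x=P+2\delta$ and $x^S=x/P$. If
$\calN$ has a loyal NE, then some NE of $\calN^S$ has $\SW\le P+\delta$, and
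so $\PoS(\calN^S)\le x^S$. Otherwise every NE has $\SW\ge P+4\delta>x$, and
\[
 \PoS(\calN^S)\ge\frac{P+4\delta}{P+\delta}>\frac{P+2\delta}{P}=x^S,
\]
because $P>2\delta$.

For $\calN^A$ we set $x^A=(Q-2\delta)/P$. If $\calN$ has no loyal NE, then
every NE of $\calN^A$ has $\SW\le Q-3\delta$, and so
$\PoA(\calN^A)\le x^A$. Otherwise
\[
 \PoA(\calN^A)\ge\frac{Q}{P+\delta}>\frac{Q-2\delta}{P}=x^A,
\]
because $Q<2P$. \qed

\subsection{Proof of Lemma~\ref{lem-schedule}}

Take a tiling, and let $\theta_\ell$ be the tile of~$c_\ell$ for
$1\le\ell\le 2N$. The two values $\len(\ell,\theta_\ell)$ that belong to one
cell add up to~$L$, so all $2N$ values add up to~$NL$. Hence there are
corridors with labels $(1,\theta_1),\dots,(2N,\theta_{2N})$ that form a path
from $\first$ to $\final$. Let block~$\ell$ list the
$\len(\ell,\theta_\ell)+1$ nodes of the $\ell$-th corridor. On this block,
let $\pi$ be the index of $c_\ell$ in $c_1,\dots,c_N$. Each number then occurs
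exactly $L+2=D$ times, and the total length is~$T$. Consecutive cells in the
list are distinct, since $m\ge2$. So this is a regular schedule.

Conversely, take a schedule. A \emph{traversal} is a pair $t<t'$ such that
$x_t$ and $x_{t'}$ are distinct junctions and no junction is visited strictly
between $t$ and~$t'$. A traversal crosses one corridor, whose length we call
the length of the traversal. This length is at most $t'-t$. Corridors have
inner nodes, so by~(S2) $\pi$ is constant on $[t,t']$. We assign the
traversal to this value of~$\pi$. The intervals $[t,t')$ of distinct
traversals are disjoint. By~(S3), the lengths assigned to one number thus add
up to at most $L+2$. Since they and $L$ are multiples of~$4$, they add up to
at most~$L$.

The traversals lead, one after the other, from height~$0$ to height~$NL$.
Each of them raises or lowers the height by its length, and their total
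length is at most~$NL$. So all of them raise the height, and each number is
assigned total length exactly~$L$. In particular, each traversal raises the
level by one, and the labels of the traversals are
$(1,\theta_1),\dots,(2N,\theta_{2N})$ for some tiles~$\theta_\ell$.

The lengths lie in $[12U,16U)$ for $\ell\le N$, and in $(16U,20U]$ for
$\ell>N$. They can only add up to $32U$ as one length of each kind, with
equal codes. So each traversal of the first half is paired with a traversal
of the second half that has the same cell and the same tile. The assignment
$c_\ell\mapsto\theta_\ell$ is therefore well defined. It is a tiling, because
each $\theta_\ell$ is admissible after the preceding junction, and
neighbouring cells are consecutive somewhere in the list. \qed

\subsection{Proof of Lemma~\ref{lem-embed}}

The length of every corridor is a multiple of~$4$. Call a node of a corridor
\emph{left}, \emph{right} or \emph{odd} according to whether its distance
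along the corridor from the lower junction is $0$ modulo~$4$, $2$ modulo~$4$,
or odd. All junctions are left nodes. Every edge has exactly one odd
endpoint. An odd node has one left and one right neighbour, and these two
neighbours determine it.

An inner node of a corridor is described by the lower junction, the tile and
the distance. So we can give all nodes~$x$ distinct names
$\hat x\in\{0,2\}^p$, with $p$ polynomial, such that validity of a name, the
kind of a node, being a junction, and adjacency are all decidable in
polynomial time. Let $q=2p+1$. For a left node~$x$, a right node~$y$, and an
odd node~$z$ with left neighbour~$x$ and right neighbour~$y$, put
\[
 \varepsilon(x)=(0,\hat x,1^p),\qquad
 \varepsilon(y)=(2,1^p,\hat y),\qquad
 \varepsilon(z)=(1,\hat x,\hat y).
\]
The images of two distinct nodes of the same kind differ by~$2$ in some
coordinate. So do the images of a left node and a right node. The images of
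an odd node and a non-odd node are at distance~$1$ if the nodes are adjacent,
and at distance~$2$ otherwise. The algorithmic claims follow from the choice
of names. \qed

\subsection{Proof of Lemma~\ref{lem-budget}}

A chooser of fork~$j$ can always obtain the cost $2+\beta_j+\beta_3n'$ by
going through $b_j$ and~$o_j$. In a loyal NE, all $n'$ choosers reach the
target through their vertices~$g_j$. They are all in $\chk$ at date $T+3$,
where each of them pays at least $\beta_3n'$. Each also pays $2$ for dates $0$
and~$1$. So the inner cost of a chooser of fork~$j$ is at most~$\beta_j$, and
the routes form a feasible routing.

Conversely, take a feasible routing. We define a profile of stepwise
strategies. The choosers follow their routes whatever happens, and the
observers go through the vertices~$o_j$. The warden waits in~$w$. If all
choosers have kept to their routes up to date $T+2$, the warden moves to
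$\tgt$ at date $T+3$. Otherwise the warden moves to $\chk$, and then to
$\tgt$.

The warden pays $T+3$, which is the least possible. An observer has only one
route of finite cost. A chooser of fork~$j$ pays at most
$2+\beta_j+\beta_3n'$. Suppose that this chooser takes a different route of
finite cost. If it goes through~$b_j$, it costs exactly
$2+\beta_j+\beta_3n'$. If it goes through~$g_j$, it differs from the
prescribed route at some date up to $T+2$. Then $\chk$ holds $n'+1$ players at
date $T+3$, and the cost is at least
$2+\beta_3(n'+1)\ge2+\beta_j+\beta_3n'$. So the profile is a loyal NE. \qed

\subsection{Proof of Lemma~\ref{lem-routing}}

Let $\bar k_v$ be the part of~$k_v$ that comes from the equations of rank at
most $\gamma+1$. Then
\[
 k_{h_A}=6^R,\qquad k_{h_B}=6^{R+1},\qquad
 k_{(j,i)}=6^{R+1+j}+\bar k_{(j,i)},
\]
and $k_v=\bar k_v$ for all other $v\in W$. Moreover
$\sum_v\bar k_v<6^{\gamma+2}$, and $\sum_v\bar k_v\xi^x_v$ is the same for all
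nodes~$x$.

\paragraph{From a feasible routing to a schedule.}
Let $0\le t<T$. By Lemma~\ref{lem-rigid}, the indicator vector of the
vertices held by $A$-players at date $t+2$ satisfies~\eqref{eq-sum}. So it
equals $\xi^{x_t}$ for a unique node~$x_t$.

Every vertex of~$W$ is occupied at date~$2$, so the edges leaving
$g_1,g_2,g_3$ force $x_0=\first$. At date $T+2$, one of $z_A,z_B$ holds all
$A$-players and the other holds all $B$-players. Since
$k_{z_B}=n_B/2\ne n_A$, the $A$-players are in~$z_A$. The edges entering
$z_A$ and~$z_B$ then force $x_{T-1}=\final$.

Suppose that $\varepsilon(x_t)_j=0$ and $\varepsilon(x_{t+1})_j=2$. The
$k_{(j,2)}$ $A$-players who are in $(j,2)$ at date $t+3$ were in $(j,2)$,
$(j,1)$, $h_A$ or $h_B$ one date earlier. Among these vertices, only $h_A$
held $A$-players at that date, and it held $6^R<k_{(j,2)}$ of them. This is a
contradiction. A jump from $2$ to~$0$ is excluded in the same way. By
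Lemma~\ref{lem-embed}, (S1) holds.

At date $t+2$ the seat holds exactly one player, an $A$-player, whom we
call~$\pi_t$. By Lemma~\ref{lem-rigid}, the inner cost of an $A$-player is
$\Gamma(T+1)$ plus the number of dates they spend in the seat. The budgets
imply that each $\pi_t$ is one of the $N$ passengers, and that (S3) holds.
Finally, the door is the only neighbour of the seat in~$W$. If
$\pi_t\ne\pi_{t+1}$, then $\pi_{t+1}$ is in the door at date $t+2$, and
$\pi_t$ is in the door at date $t+3$. Hence
$\xi^{x_t}_\door=\xi^{x_{t+1}}_\door=1$, which is~(S2).

\paragraph{From a regular schedule to a feasible routing.}
Number the passengers from $1$ to~$N$. We build routes such that the
following hold at date $t+2$, for $0\le t<T$.
\begin{itemize}
\item A vertex $v\in W$ holds exactly $k_v$ $A$-players if $\xi^{x_t}_v=1$,
 and exactly $2k_v$ $B$-players otherwise. It holds nobody else.
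\item Passenger $\pi_t$ is in the seat.
\item If $t$ ends a block and another block follows, then $\pi_{t+1}$ is in
 the door. If $t$ begins a block other than the first, then $\pi_{t-1}$ is in
 the door. All remaining passengers are in~$h_A$.
\end{itemize}
This can be arranged for $t=0$, since $k_{h_A}\ge N$. From the end of one
block to the beginning of the next, passengers $\pi_t$ and $\pi_{t+1}$
exchange places, and nobody else moves.

Now let $t$ and $t+1$ lie in the same block, and write $x=x_t$ and
$y=x_{t+1}$. Let
\[
 W^-=\{v\mid\xi^x_v=1,\ \xi^y_v=0\},\qquad
 W^+=\{v\mid\xi^x_v=0,\ \xi^y_v=1\}.
\]
These sets contain neither the seat nor a hub, and
$\sum_{v\in W^-}\bar k_v=\sum_{v\in W^+}\bar k_v<6^{\gamma+2}$. We make the
following moves simultaneously.
\begin{enumerate}
\item Whenever $\varepsilon(x)_j\ne\varepsilon(y)_j$, the vertices
 $(j,\varepsilon(x)_j)\in W^-$ and $(j,\varepsilon(y)_j)\in W^+$ are adjacent,
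 by Lemma~\ref{lem-embed}. We move $6^{R+1+j}$ $A$-players from the first to
 the second, and twice as many $B$-players in the other direction.
\item Each $v\in W^-$ sends its remaining $\bar k_v$ $A$-players to~$h_A$, and
 receives $2\bar k_v$ $B$-players from~$h_B$.
\item Each $v\in W^+$ sends its remaining $2\bar k_v$ $B$-players to~$h_B$,
 and receives $\bar k_v$ $A$-players from~$h_A$.
\end{enumerate}
Each hub receives as many players as it sends. The hubs have enough players
to send, since $h_A$ holds at least $6^R-N\ge6^{\gamma+2}$ crew members and
$h_B$ holds $2\cdot6^{R+1}$ players. We choose crew members as the players who
leave~$h_A$, with one exception. In the last step of a block, the door is
in~$W^+$. If another block follows, its passenger is one of the
$\bar k_\door\ge1$ players sent to the door. In the first step of a block, the
door is in~$W^-$, so a passenger who is there returns to~$h_A$. The three
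conditions are thus maintained.

Since $x_{T-1}=\final$, all $A$-players can move to~$z_A$ at date $T+2$, and
all $B$-players to~$z_B$. They then go through $\chk$ to the target. At each
date $2,\dots,T+2$, a $B$-player pays $2\Gamma$, and an $A$-player pays
$\Gamma$, plus~$1$ if they are in the seat. The crew is never in the seat, and
each passenger is there at most $D$ times. So the routing is feasible. \qed

\subsection{Proof of Lemma~\ref{lem-cops}}

Say that the cops \emph{cover} a control vertex~$q$ at some date if every
entry of~$\Phi_q$ contains the position of a cop. A cop can enter no home but
their own, so this implies that every cop is at home. A cop who leaves home
is in a vertex $f_{q,C}$ or in $\tgt$, and can move nowhere but to $\tgt$.

\paragraph{Keeper has a winning strategy.}
We define a loyal profile of stepwise strategies. The choosers go through $g$
and~$o$, and the observer goes through~$o$. Each of them pays $2+2\Gamma$. The
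cops wait in their sources. If nobody is in a control vertex at date~$2$, the
cops move to the target at date~$3$ and pay~$3$. No cop can do better, since
every other way to the target passes through a vertex of weight at least
$\Gamma>3$.

Suppose that a single chooser or the observer deviates and is in a control
vertex at date~$2$. Call this player the \emph{runner}. The cops then fix a
winning strategy of Keeper, and choose their positions at date $t+1$
according to the runner's position at date~$t$.
\begin{itemize}
\item If the runner has just entered $\ask_p$, the cops of~$X^p$ stay. Every
 other cop moves to, or stays in, its vertex $(\nu,*)$.
\item If the runner has just entered $\ans_{p,u}$, the cops of~$X^p$ stay. The
 cops of $X^{1-p}$ and~$Z$ move so as to spell Keeper's answer $y,z$ to~$u$.
\item If the runner has stayed in a control vertex, all cops stay.
\item If the runner has just entered $e_{q,C}$, a cop in~$C$ moves to
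 $f_{q,C}$ and stays there forever.
\end{itemize}
On all other histories the strategies are arbitrary. By induction, whenever
the runner enters $\ask_p$, the cops of~$X^p$ spell the current position of
the formula game. Moreover, whenever the runner is in a control vertex~$q$ at
date~$t$, the cops cover~$q$ at date $t+1$. In particular, the last rule can
always be applied. So the runner either never reaches the target, or shares a
vertex $f_{q,C}$ with a cop and pays at least $2+2\Gamma$ in total.

Every other finite-cost deviation of a chooser or of the observer goes
through~$o$ and costs $2+2\Gamma$. Hence the profile is an NE.

\paragraph{Spoiler has a winning strategy.}
Suppose that there is a loyal NE. Each chooser pays $2+2\Gamma$ in it. We
describe a profitable stepwise deviation for one chooser, again called the
runner, and use (O2) throughout. The runner goes to~$b$ at date~$1$. At
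date~$2$ the runner enters a maze that the observer does not enter. The other
chooser is in~$g$ at date~$1$. So the only other players who can ever be in
this maze are cops, and they can only be in its vertices~$f_{q,C}$.

Suppose that the runner is in a control vertex~$q$ at date~$t$, and that the
cops will not cover~$q$ at date $t+1$. We claim that there is an entry~$C$
such that no cop can be in $f_{q,C}$ at date $t+2$. If all cops are at home at
date $t+1$, take an entry that contains none of them. Otherwise some cop is
away from home at date $t+1$. The home of this cop occurs twice in~$\Phi_q$,
and no other cop can enter the two corresponding vertices $f_{q,C}$. This cop
occupies at most one of them, and can no longer enter either. This proves the
claim. In this situation the runner \emph{escapes} through $e_{q,C}$ and
$f_{q,C}$, at total cost $t+2+\Gamma$.

As long as the situation does not arise, the runner advances to the next
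control vertex at each date. For $k=0,1,\dots$ and $p=k\bmod2$, the runner is
in $\ask_p$ at date $2k+2$ and in $\ans_{p,u_k}$ at date $2k+3$, where $u_k$
is chosen as follows. At date $2k+3$ the cops cover $\ask_p$, so the cops
of~$X^p$ spell a Boolean vector~$x^k$. For $k=0$ this is the initial
position, because the edges inside the homes are not available before
date~$3$. The runner takes for $u_k$ Spoiler's move in position~$x^k$, in a
strategy that wins within $2^m$ rounds.

No cop can go between $(\nu,0)$ and $(\nu,1)$ in one step. So if the cops
cover $\ans_{p,u_k}$ at date $2k+4$, then those of~$X^p$ still spell~$x^k$,
and those of $X^{1-p}$ and~$Z$ spell vectors $y,z$ that satisfy
$\psi_{u_k}(x^k,y,z)$. If they also cover $\ask_{1-p}$ at date $2k+5$, then
$x^{k+1}=y$ for the same reason. Until the runner escapes, the cops therefore
produce legal answers for Keeper. No such answer exists for some
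$k\le2^m-1$, so the runner escapes at a date $t\le2^{m+1}+1$. The runner then
pays at most $2^{m+1}+3+\Gamma<2+2\Gamma$, a contradiction. \qed

\section{Proofs of Section~\ref{sec-so}}\label{app-so}

\subsection{Proof of Proposition~\ref{prop-swlower}}

A \emph{Boolean program} has a finite set~$Q$ of states, $m$ bits, and a
set~$I$ of instructions. An instruction $(q,j,b,b',q')$ is enabled if the
state is~$q$ and bit~$j$ equals~$b$. It sets that bit to~$b'$ and the state
to~$q'$. It is \PSPACE-hard to decide whether a state~$q_f$ can be reached
from a state~$q_0$ with all bits~$0$. Indeed, the bits can hold the tape of a
polynomial-space machine, and the states can hold its control state and head
position.

\paragraph{Tokens.}
Let $W=Q\cup(\{1,\dots,m\}\times\{0,1\})\cup I$. Each instruction
$\iota=(q,j,b,b',q')$ has incoming edges from $q$ and $(j,b)$, and outgoing
edges to $q'$ and $(j,b')$. Let $\size(v)=2$ for $v\in I$, and $\size(v)=1$
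otherwise. A \emph{marking}~$\mu$ puts $\mu(v)\in\{0,\size(v)\}$ tokens on
each vertex~$v$. In a \emph{step}, each token stays or crosses one edge, and
the result must again be a marking.

A configuration of the program corresponds to the marking with one token on
the state and one on the value of each bit. From such a marking, tokens can
only move to instructions, and an instruction needs the tokens of both of its
predecessors. There is only one token on a state. So a step that changes the
marking moves two tokens to a single enabled instruction~$\iota$. In the
resulting marking no state has a token, so no other instruction can receive
two tokens, and the tokens of the other bits cannot move. The only possible
change is that both tokens leave~$\iota$, one for each successor. This
completes the execution of~$\iota$.

Let $\mu_0$ be the marking of the initial configuration, and let
$T=|Q|\,2^{m+1}$. Idle steps are allowed. So $q_f$ is reachable if and only
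if some sequence of exactly $T$ steps leads from~$\mu_0$ to a marking with a
token on~$q_f$.

\paragraph{The game.}
Let $L=|W|+1$, $\lambda=2L+2$ and $c_v=1+L\cdot\size(v)$. We build a standard
game on the graph above, whose edges are always available. Each $v\in W$ is
the source of $1+L\mu_0(v)$ players, so the number $n$ of players is
polynomial. The weight of $v\in W$ is
\[
 \wgt_v(x)=
 \begin{cases}
 \lambda-c_v&\text{if }x=1,\\
 \lambda-1&\text{if }2\le x\le c_v,\\
 \lambda&\text{if }x>c_v.
 \end{cases}
\]
It is positive and non-decreasing. For any load $x\ge0$, the players in~$v$
together pay at least $\lambda x-c_v$ per date, with equality exactly when
$x\in\{1,c_v\}$.

We add the target, a vertex~$z$ of weight~$2$, and a vertex~$z'$ whose weight
is $1$ for loads up to $L+1$ and $2$ for larger loads. Edges with guard
$[T+1]$ lead from $q_f$ to~$z'$, and from all other vertices of~$W$ to~$z$.
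Edges with guard $[T+2]$ lead from $z$ and~$z'$ to the target.

In a play of finite social welfare, all players are in~$W$ at dates
$0,\dots,T$, and in $z$ or~$z'$ at date $T+1$. Hence
\[
 \SW\ \ge\ x^*:=(T+1)\Bigl(\lambda n-\sum_{v\in W}c_v\Bigr)+2n-(L+1).
\]
Such a play achieves equality if and only if $\load_t(v)\in\{1,c_v\}$ for all
$v\in W$ and $t\le T$, and $\load_T(q_f)=L+1$.

\paragraph{Correctness.}
Suppose that $q_f$ is reachable. Up to date~$T$, let one player stay in each
vertex of~$W$, and let a group of $L$ players follow each token. Then let
everybody go to the target. This play has social welfare~$x^*$.

Conversely, take a play of social welfare~$x^*$. For each $t\le T$, the map
$\mu_t(v)=(\load_t(v)-1)/L$ is a marking. All these markings have the same
number of tokens, and $\mu_T(q_f)=1$. Let $t<T$ and $X\subseteq W$, and let
$X^+$ consist of $X$ and its successors in~$W$. The players in~$X$ at
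date~$t$ are in~$X^+$ at date $t+1$, so
\[
 |X|+L\,\mu_t(X)\ \le\ |X^+|+L\,\mu_{t+1}(X^+).
\]
Since $|X^+|<L$, this gives $\mu_t(X)\le\mu_{t+1}(X^+)$. By Hall's theorem,
there is a bijection from the tokens of~$\mu_t$ to those of~$\mu_{t+1}$ under
which each token stays or crosses one edge. So a step leads from $\mu_t$
to~$\mu_{t+1}$, and $q_f$ is reachable.

Thus $q_f$ is reachable if and only if the social optimum is at most~$x^*$.
Lemma~\ref{lem-sym} makes the game symmetric, with threshold $x^*+C$. It
keeps the number of players and only adds affine weights. \qed

\end{document}
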